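# LIPSCHITZ INTERPOLATION BY ONE-HIDDEN-LAYER NETWORKS WITHOUT THE CURSE OF DIMENSIONALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Target sets defined by $k$ interpolation conditions and a bound on the first derivatives of functions of $d$ variables are studied. It is proved that whenever the data have a 1-Lipschitz interpolant, they have a $(1+\varepsilon)$-Lipschitz interpolant computed by a one-hidden-layer network with at most $(kd)^{O(\varepsilon^{-9})}$ rectifier units. This holds for arbitrary data and for every norm that embeds isometrically into $L_1$, in particular for the $l_1$-norm and the Euclidean norm. Hence infima of the corresponding error functionals over Heaviside perceptron networks decrease without the curse of dimensionality. For the $l_1$-norm it is shown that the exponent must grow as a power of $1/\varepsilon$, and that the curse occurs when $\varepsilon=0$.

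**Key words.** error functionals, Lipschitz extension, perceptron networks, variation with respect to half-spaces, rate of decrease of infima, curse of dimensionality.

**AMS subject classifications.** 41A05, 41A25, 41A63, 46B85

## 1. Introduction.

A function learned from data is usually required to fit given input/output pairs and to have small derivatives. The functions meeting both requirements form a *target set*, and the distance from this set is an *error functional*. McShane's extension theorem [15] tells when the requirements are compatible: data that satisfy a Lipschitz condition extend to the whole space with the same constant. It does not tell whether some extension can be computed by a one-hidden-layer network of moderate size.

Kainen, Kůrková, and Sanguineti [11, Proposition 4.2] proved that minimization of such error functionals over several classes of networks is Tychonov well-posed in the generalized sense. They also bounded the infimum of an error functional over networks with $n$ units, in a Hilbert space, by a multiple of $r/\sqrt n$, where $r$ is the least variation of a target function [11, Corollary 5.2]. They did not estimate $r$ for target sets defined by interpolation and smoothness conditions. Whether these problems suffer from the curse of dimensionality was thus left undecided.

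Later work treats other networks or special data. Eckstein [6] showed that one-hidden-layer networks with a given Lipschitz constant are dense among all functions with that constant. Approximating an arbitrary extension, however, takes exponentially many units in the number of variables. Bubeck, Li, and Nagaraj [4] and Shmalo [21] constructed small one-hidden-layer interpolants with bounded Lipschitz constants for random or well-separated points on a sphere. For arbitrary data, the constructions of robust classifiers in [7], [12], [22] and of regular regression functions in [8] use several hidden layers. We know of no earlier polynomial bound for one hidden layer and arbitrary data, even when the Lipschitz constant may exceed the optimal one by a fixed factor.

Here we prove such a bound for every factor $1+\varepsilon$. For $k$ data in $d$ variables, $(kd)^{O(\varepsilon^{-9})}$ rectifier units suffice. The interpolation is exact, the Lipschitz bound holds on the whole space, and no separation of the data is assumed. The result covers the $l_1$-norm, which corresponds to the bound on partial derivatives used in [11], and the Euclidean norm. For the $l_1$-norm we also prove that $k^{\varepsilon^{-1/2+o(1)}}$ units can be necessary. So the optimal exponent lies between two powers of $1/\varepsilon$; we do not determine it exactly.

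Several tools come from other areas. We estimate distances by stable random projections [9] in the form of random Fourier features [16], and we use logarithmically many of them, as in [10], [13]. Averaging of random constructions was used for Lipschitz extension in [14]. The main new step shows that the expectation of a soft minimum of the estimated distances has Lipschitz constant close to one, although the projections have no finite mean. A second step combines all scales with almost no loss in this constant.

Section 2 fixes the notation. Section 3 treats a single scale and Section 4 proves the interpolation theorem. Section 5 derives rates of decrease of infima and the lower bounds.

## 2. Preliminaries.

Let $\|.\|$ be a norm on $\mathbb R^d$, with dual norm $\|.\|_*$ and closed balls $B(a,r)$. The Lipschitz constant of a Lipschitz function is $\operatorname{Lip}f=\operatorname{ess\,sup}\|\nabla f\|_*$. Data $(x_j,y_j)\in\mathbb R^d\times\mathbb R$, with the $x_j$ distinct, are *1-Lipschitz* if $|y_i-y_j|\le\|x_i-x_j\|$ for all $i,j$. The letter $c$ and the constants in $O(\cdot)$ are absolute unless stated otherwise.

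We call $\|.\|$ an *$L_1$-norm* if $(\mathbb R^d,\|.\|)$ is linearly isometric to a subspace of $L_1$. The $l_p$-norms with $1\le p\le2$ are examples. For an $L_1$-norm and $\lambda>0$, the function $e^{-\lambda\|x\|}$ is positive definite [3, Chapter 8]. By Bochner's theorem there is a random vector $\xi$ with
$$\mathbb E\,e^{i\xi\cdot x}=e^{-\lambda\|x\|}\qquad(x\in\mathbb R^d).\tag{2.1}$$

We put $\|f\|_{BL}=\sup|f|+\operatorname{Lip}f$. If $f(x)=\int e^{i\xi\cdot x}d\nu(\xi)$ for a complex measure $\nu$, the *Fourier norm* of $f$ is
$$\|f\|_F=\int(1+\|\xi\|_*)^2\,d|\nu|(\xi).$$
Both norms are submultiplicative and translation invariant. Neither increases when $f(x)$ is replaced by $f(x/A)$ with $A\ge1$.

For a set $G$ of functions, $span_nG$ consists of the linear combinations of at most $n$ elements of $G$. The set $conv_nG(r)$ consists of those whose coefficients have absolute sum at most $r$. We write $R_d$ for the set of *rectifier units* $(w\cdot x+u)_+$, where $w\in\mathbb R^d$, $u\in\mathbb R$, and $t_+=\max(t,0)$. We write $H_d$ for the set of *Heaviside perceptrons*, the characteristic functions of closed half-spaces restricted to $[0,1]^d$.

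Functions on $[0,1]^d$ are compared in the supremum norm. The error functional of a target set $C$ is $e_C(g)=\inf_{f\in C}\sup|g-f|$. The *variation* $\|.\|_{H_d}$ is the Minkowski functional of the closed convex hull of $H_d\cup-H_d$.

A *ridge function* is a function of one linear form. The next proposition rests on the fact that kinks on different hyperplanes cannot cancel (see, e.g., [21, Section 3]).

**Proposition 2.1.** *Let $g\in span_nR_d$ be $K$-Lipschitz on $[0,1]^d$ in the $l_1$-norm, and let $r=|g(0)|+10nKd$. For every positive integer $m$, the function $g$ is within $5nKd/m$ of $conv_{m(n+1)+1}H_d(r)$. In particular, $\|g\|_{H_d}\le r$.*

*Proof.* Using $(-t)_+=t_+-t$, write $g$ on the cube as an affine function plus at most $n$ terms $a_i(w_i\cdot x+u_i)_+$. Here $\|w_i\|_\infty=1$, and the hyperplanes are distinct and meet the open cube. The gradient jumps by $a_iw_i$ across the $i$th hyperplane, so $|a_i|\le2K$. The affine part is therefore $(2n+1)K$-Lipschitz.

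Thus $g-g(0)$ is a sum of at most $n+1$ continuous monotone ridge functions that vanish at $0$ and whose oscillations total at most $5nKd$. Replace each of them by its minimum plus a staircase with $m$ equal steps. □

## 3. Separation of unions of balls by functions with small Fourier norms.

For a union $E$ of balls, the function $(1-\operatorname{dist}(x,E))_+$ falls from 1 to 0 with slope one. The following theorem gives a function with nearly the same properties that is close to one of polynomial Fourier norm.

**Theorem 3.1.** *Let $\|.\|$ be an $L_1$-norm on $\mathbb R^d$, $0<\varepsilon\le1/20$, $0<\eta\le1$, and $\rho\ge1$. Let $E=\bigcup_{j=1}^kB(a_j,r_j)$, where $0\le r_j\le\rho$. There exist $U,\tilde U:\mathbb R^d\to[0,1]$ such that:*

*(i) $U(x)=1$ if $\operatorname{dist}(x,E)\le\varepsilon$, and $U(x)=0$ if $\operatorname{dist}(x,E)\ge1-\varepsilon$;*

*(ii) $\operatorname{Lip}U\le1+O(\varepsilon)$;*

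*(iii) $\|U-\tilde U\|_{BL}\le\eta$ and $\log\|\tilde U\|_F\le c\,\rho^2\varepsilon^{-4}\log\frac{\rho}{\varepsilon}\,\log\frac{kd}{\varepsilon\eta}$.*

*Proof.* Set
$$M=\frac{2d}\varepsilon,\qquad\theta=\frac{\eta^2}{24M},\qquad\lambda=\frac\varepsilon{\rho+1},\qquad Q=\Big\lceil\frac1{\lambda\varepsilon}\Big\rceil,\qquad\gamma=1-10\varepsilon,$$
$$\beta=\frac1\varepsilon\log\frac{4k}\theta,\qquad m=\Big\lceil\frac2{\lambda^2\varepsilon^2}\log\frac{4k}\theta\Big\rceil,\qquad\alpha=\frac\beta{\lambda m}.$$
Then $\alpha\le\varepsilon$, $\theta\le\varepsilon$, and $\beta\gamma\ge1$. The function $\tau(s)=(1-e^{-\lambda s})/\lambda$ satisfies $0<\tau'\le1$ on $[0,\infty)$ and $\tau'\ge1-\varepsilon$ on $[0,\rho+1]$.

Take independent $\xi_1,\dots,\xi_m,\zeta_1,\dots,\zeta_m$, where $\xi_l$ satisfies (2.1) and $\zeta_l$ has the Fejér density $\frac1{2\pi}\sum_{|q|<Q}(1-|q|/Q)e^{iqt}$ on $[-\pi,\pi]$. Define
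$$s_j(x)=\frac1{\lambda m}\sum_{l=1}^m\big(1-\cos(\xi_l\cdot(x-a_j)+\zeta_l)\big),\qquad Z(x)=\sum_{j=1}^ke^{\beta(\tau(r_j)+5\varepsilon-s_j(x))},$$
$$\Theta(Z)=\frac1{\beta\gamma}\log\frac{1+e^{\beta\gamma}Z}{1+Z}\in(0,1),\qquad U_0(x)=\mathbb E\,\Theta(Z(x)).$$

*Step 1: values of $U_0$.* Fix $x$. We have $\mathbb Es_j(x)=\big(1-(1-1/Q)e^{-\lambda\|x-a_j\|}\big)/\lambda$, which exceeds $\tau(\|x-a_j\|)$ by an amount in $[0,\varepsilon]$. By Hoeffding's inequality, outside an event of probability at most $2ke^{-m\lambda^2\varepsilon^2/2}\le\theta/2$,
$$-\varepsilon\le s_j(x)-\tau(\|x-a_j\|)\le2\varepsilon\quad\text{for all }j.$$
Suppose these inequalities hold. If $\operatorname{dist}(x,E)\le2\varepsilon$, then $s_j(x)\le\tau(r_j)+4\varepsilon$ for some $j$, so $1-\Theta(Z)\le1/Z\le e^{-\beta\varepsilon}$. If $\operatorname{dist}(x,E)\ge1-2\varepsilon$, then $s_j(x)\ge\tau(r_j)+1-4\varepsilon$ for all $j$, so $\Theta(Z)\le e^{\beta\gamma}Z\le ke^{-\beta\varepsilon}$. Since $ke^{-\beta\varepsilon}=\theta/4$,
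$$U_0(x)\ge1-\theta\ \text{ if }\operatorname{dist}(x,E)\le2\varepsilon,\qquad U_0(x)\le\theta\ \text{ if }\operatorname{dist}(x,E)\ge1-2\varepsilon.\tag{3.1}$$

*Step 2: the Lipschitz constant of $U_0$.* Replace $x$ by a separate variable $x^l$ in the $l$th summand of every $s_j$. It suffices to add up the Lipschitz constants in $x^1,\dots,x^m$.

Fix $l$ and the other variables, and condition on all random quantities except $\xi=\xi_l$. Writing $x=x^l$ and $\zeta=\zeta_l$, we have $Z=Z_0(1+Y)$, where
$$Y=\sum_jp_j\big(e^{\alpha\cos(\xi\cdot(x-a_j)+\zeta)}-1\big).$$
The number $Z_0>0$ and the probability vector $(p_j)$ depend on neither $x$ nor $\xi$. Also $|Y|\le e^\alpha-1<1$. For $t>0$,
$$\log(1+tZ)=\log(1+tZ_0)+\log\Big(1+\frac{tZ_0}{1+tZ_0}Y\Big).$$
Subtracting the expansions for $t=e^{\beta\gamma}$ and $t=1$ gives
$$\beta\gamma\,\Theta(Z)=\text{const}+\sum_{n\ge1}\frac{t_n}{n}Y^n,\qquad|t_n|\le1.$$

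Expand the right side in products of the cosines. The absolute coefficients of the products with $q$ factors sum to at most $b_q\alpha^q$, where $b_q\ge0$ is defined by
$$\sum_{q\ge1}b_q\alpha^q=\sum_{n\ge1}\frac{(e^\alpha-1)^n}n=-\log(2-e^\alpha).$$
A product of $q$ such cosines is an average of functions $e^{ip\zeta}e^{i\xi\cdot(px-v)}$, with $p$ an integer, $|p|\le q$, and $v\in\mathbb R^d$. By (2.1), the expectation of each is $e^{ip\zeta}e^{-\lambda\|px-v\|}$, which is $q\lambda$-Lipschitz in $x$. So the Lipschitz constant in $x^l$ is at most
$$\frac\lambda{\beta\gamma}\sum_qq\,b_q\alpha^q=\frac{\lambda\alpha}{\beta\gamma}\,\frac{e^\alpha}{2-e^\alpha}=\frac1{m\gamma}\,\frac{e^\alpha}{2-e^\alpha}.$$
Therefore $\operatorname{Lip}U_0\le e^\alpha/(\gamma(2-e^\alpha))$. This is $1+O(\varepsilon)$, and it is at most 3.

*Step 3: Fourier representation.* For fixed $\xi_1,\dots,\xi_m$, the quantity $\Theta(Z(x))$ is a $2\pi$-periodic function of the $m$ numbers $\xi_l\cdot x+\zeta_l$, with values in $[0,1]$. Averaging over the $\zeta_l$ gives a trigonometric polynomial in the $\xi_l\cdot x$. It has at most $(2Q)^m$ coefficients, each of modulus at most one. Averaging over the $\xi_l$, we get $U_0(x)=\int e^{i\xi\cdot x}d\nu(\xi)$, where $\nu$ has total variation at most $(2Q)^m$.

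*Step 4: smoothing and truncation.* Let $\kappa$ be the uniform probability density on $B(0,\varepsilon/2)$. For $\|v\|\le\varepsilon$, this ball and its translate by $v$ share a ball of radius $(\varepsilon-\|v\|)/2$. Hence $\int|\kappa(x-v)-\kappa(x)|\,dx\le M\|v\|$ for all $v$, which implies $\|\xi\|_*|\hat\kappa(\xi)|\le M$.

Put $\tilde U=U_0*\kappa*\kappa$. Then $\|\tilde U\|_F\le(1+M)^2(2Q)^m$, which gives the second bound in (iii). Moreover, $\operatorname{Lip}\tilde U\le\operatorname{Lip}U_0$ and $\nabla\tilde U$ is $3M$-Lipschitz. As $0\le\tilde U\le1$, Taylor's formula yields
$$\|\nabla\tilde U\|_*^2\le6M\min(\tilde U,1-\tilde U).\tag{3.2}$$

Let $U$ be $(\tilde U-\theta)/(1-2\theta)$ truncated to $[0,1]$. Then (ii) holds, (i) follows from (3.1), and $|U-\tilde U|\le\theta\le\eta/2$. Where $\theta<\tilde U<1-\theta$, we have $\|\nabla(U-\tilde U)\|_*\le12\theta\le\eta/2$. At almost every other point $\nabla U=0$, while $\|\nabla\tilde U\|_*\le\sqrt{6M\theta}=\eta/2$ by (3.2). This completes (iii). □

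## 4. Interpolation by networks with nearly optimal Lipschitz constants.

The main result is the following.

**Theorem 4.1.** *Let $\|.\|$ be an $L_1$-norm on $\mathbb R^d$, let $(x_j,y_j)$, $j=1,\dots,k$, be 1-Lipschitz data with $k\ge2$, and let $0<\varepsilon\le1$. There exists $g\in span_nR_d$ with*
$$n\le(kd)^{c/\varepsilon^9},\qquad\operatorname{Lip}g\le1+\varepsilon,\qquad g(x_j)=y_j\quad(j=1,\dots,k).$$

The proof uses three lemmas. Let $\mathcal N(V,\eta)$ be the set of functions $f$ such that $\operatorname{Lip}(f-h)\le\eta$ for some
$$h(x)=h(0)+\int\big((w\cdot x+u)_+-u_+\big)\,d\mu(w,u),\tag{4.1}$$
where $\mu$ is a real measure on $\{\|w\|_*\le1\}\times\mathbb R$ with total variation $\|\mu\|\le V$. These sets are translation invariant, and both parameters add when functions are added. Replacing $f(x)$ by $af(x/s)$, with $s>0$, multiplies both parameters by $|a|/s$.

**Lemma 4.2.** *Let $P$ vanish outside a ball of radius $r\ge1$. Let $\tilde P$ be real, with $\operatorname{Lip}(P-\tilde P)\le\eta$ and $\|\tilde P\|_F\le W$, where $0<\eta\le1\le W$. Then $P\in\mathcal N(crW^2/\eta,\,4\eta)$.*

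*Proof.* We may center the ball at $0$. Let $s$ be a random variable with a fixed smooth density supported in $[0,1]$. Put $\delta=\eta/(2rW)$ and $h(x)=\mathbb E\,\tilde P((1+\delta s)x)$.

Outside the ball, $\|\nabla\tilde P\|_*\le\eta$, and so $\|\nabla h\|_*\le2\eta$. Inside it, $\|\nabla h-\nabla\tilde P\|_*\le\delta W+\delta rW\le\eta$, because $\nabla\tilde P$ is bounded by $W$ and is $W$-Lipschitz. Thus $\operatorname{Lip}(P-h)\le4\eta$.

If $\nu$ represents $\tilde P$, then $h(x)=\int p(\xi\cdot x)\,d\nu(\xi)$. Here $p(t)=e^{it}\chi(\delta t)$, and $\chi(t)=\mathbb Ee^{ist}$ is a Schwartz function. We have $\int|p''|=O(1/\delta)$ and
$$p(t)-p(0)=\int\big((t+u)_+-u_+\big)p''(-u)\,du.$$
Substitute $t=\xi\cdot x$, normalize $\xi$, and take real parts. This gives (4.1) with $\|\mu\|=O(W/\delta)$. □

The next lemma applies Barron's uniform version [1] of the Maurey–Jones–Barron sampling argument [2] to gradients.

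**Lemma 4.3.** *If $f\in\mathcal N(V,\eta)$, then for every $n\ge2$ there is $g\in span_nR_d$ with $\operatorname{Lip}(f-g)\le\eta+cVd^{3/2}n^{-1/3}$.*

*Proof.* Take $h$ as in (4.1); we may assume $\mu\ne0$. Draw $(w_i,u_i)$ independently from $|\mu|/\|\mu\|$, let $\sigma_i$ be the sign of $\mu$ at these points, and set
$$g(x)=\frac{\|\mu\|}n\sum_{i=1}^n\sigma_i(w_i\cdot x+u_i)_+.$$
Let $e_1,\dots,e_d$ be an Auerbach basis, so that $\|e_l\|=1$ and $\|w\|_*\le\sum_l|w\cdot e_l|$. The weak derivative of $(g-h)/\|\mu\|$ along $e_l$ at $x$ is the empirical mean of $\sigma_i(w_i\cdot e_l)\mathbf 1[w_i\cdot x+u_i>0]$ minus its expectation.

These variables are bounded by one. By Sauer's lemma, the $n$ indicators take at most $(n+1)^{d+1}$ joint values as $x$ varies. Symmetrization and the maximal inequality for finitely many Rademacher sums bound the expected supremum over $x$ by $O(\sqrt{d\log n/n})$. Summing over $l$ gives the claim. □

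**Lemma 4.4.** *If $|z_i-z_j|\le\eta\|x_i-x_j\|$ for $i,j\le k$, there is $g\in span_{k+1}R_d$ with $g(x_j)=z_j$ and $\operatorname{Lip}g\le k^4\eta$.*

*Proof.* For each of the $N=\binom k2$ differences $v=x_i-x_j$, choose $w_v$ with $\|w_v\|_*=1$ and $w_v\cdot v=\|v\|$. Let $w=N^{-1}\sum_vt_vw_v$, with the $t_v$ independent and uniform on $[-1,1]$. For each $v$, the event $|w\cdot v|<k^{-4}\|v\|$ has probability at most $Nk^{-4}$. As $N^2<k^4$, some $w$ avoids all these events. Interpolate by a piecewise linear function of $w\cdot x$ that is constant beyond the extreme nodes. □

*Proof of Theorem 4.1.* It suffices to obtain $\operatorname{Lip}g\le1+O(\varepsilon)$ for $\varepsilon\le1/20$. We may assume that the $y_j$ are not all equal. Put
$$L=1+\varepsilon,\qquad A=12/\varepsilon,\qquad\rho=2A/\varepsilon,\qquad h_s=\varepsilon A^s/2\quad(s\in\mathbb Z).$$
The sublevel sets of McShane's extension $\min_j(y_j+L\|x-x_j\|)$ are unions of balls. We soften them using Theorem 3.1 and integrate over the levels.

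*Step 1: an exact interpolant.* For $t>y_j$, let $r_j(t)=(t-y_j)/L$ and $B_j(t)=B(x_j,r_j(t))$. Say that $j$ has *class* $s$ at level $t$ if $A^s\le r_j(t)<A^{s+1}$. Its *enlarged ball* is then $B_j^+(t)=B(x_j,r_j(t)+h_s)$. Enlarged balls increase with $t$, and
$$r_j(t)/\rho\le h_s\le\varepsilon r_j(t)/2.\tag{4.2}$$

At level $t$, join two indices of the same class if their enlarged balls meet, and call the connected components *clusters*. For a cluster $\Gamma$ of class $s$, apply Theorem 3.1 to $\bigcup_{j\in\Gamma}B_j(t)$, with $h_s$ as the unit of length. The value of $\eta$ is chosen in Step 3. We obtain $U_\Gamma$ with values in $[0,1]$ such that
$$U_\Gamma=1\text{ on }\bigcup_{j\in\Gamma}B_j(t),\qquad U_\Gamma=0\text{ off }\bigcup_{j\in\Gamma}B_j^+(t),\qquad\operatorname{Lip}U_\Gamma\le K/h_s,\tag{4.3}$$
where $1\le K=1+O(\varepsilon)$. Let $G_t=\prod_\Gamma(1-U_\Gamma)$.

If $y_i<t$, then $G_t(x_i)=0$. If $y_i\ge t$, then $\|x_i-x_j\|\ge y_i-y_j\ge Lr_j(t)$ for every $j$ with $y_j<t$. In this case $x_i$ lies in no enlarged ball, and $G_t(x_i)=1$.

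Call an interval $(y,y+\ell)$ between consecutive data values a *gap*. On each gap let $\omega(t)=1/(1-\varepsilon)$ for $t>y+\varepsilon\ell$, and let $\omega=0$ everywhere else. The integral of $\omega$ over a gap equals its length. Hence
$$f(x)=\min_jy_j+\int\omega(t)G_t(x)\,dt$$
satisfies $f(x_i)=y_i$ for all $i$.

The integral can be taken to be a finite sum. Indeed, on $\{\omega>0\}$ the radii are bounded above and away from zero, so classes and clusters change finitely many times. By the margins in Theorem 3.1 (i), one function $U_\Gamma$ satisfies (4.3) as long as the radii change by at most $\varepsilon h_s$. We therefore choose the $U_\Gamma$ piecewise constant in $t$.

*Step 2: the Lipschitz constant of $f$.* Fix a point $x$, not a data point, at which all the $U_\Gamma$ are differentiable. Let $x_i$ be a nearest data point, and put
$$D=\|x-x_i\|,\qquad T=\min_j\big(y_j+L\|x-x_j\|\big).$$
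For $t\ge T$, the nonnegative function $G_t$ vanishes at $x$, so $\nabla G_t(x)=0$.

Suppose that $t<T$ and $x\in B_j^+(t)$. Then $D\le\|x-x_j\|\le(1+\varepsilon/2)r_j(t)$, and
$$y_j+Lr_j(t)=t<y_i+LD\le y_j+\|x-x_j\|+3D.$$
It follows that $D/2\le r_j(t)\le6D/\varepsilon$. The endpoints of this interval have ratio $A$. So there is an integer $s$, depending only on $x$, such that all these pairs $(t,j)$ have class $s$ or $s+1$.

Distinct clusters of one class have disjoint unions of enlarged balls. Thus for $t<T$ we have $G_t=(1-U)(1-U')$ near $x$. Here $U$ belongs to the cluster of class $s$ whose enlarged balls cover $x$, and $U'$ to the corresponding cluster of class $s+1$. Either function is zero if there is no such cluster. Therefore
$$\|\nabla G_t(x)\|_*\le\|\nabla U'(x)\|_*+(1-U'(x))\,\|\nabla U(x)\|_*.\tag{4.4}$$

If $x\in B_j^+(t)$ and $j$ has class $s'$, then $T\le y_j+L\|x-x_j\|\le t+Lh_{s'}$. Hence the second term of (4.4) vanishes unless $t\ge T-Lh_s$. Let $t_0$ be the infimum of the levels $t<T$ at which $x$ lies in an enlarged ball of class $s+1$, with $t_0=T$ if there are none. Then $p=(T-t_0)/(Lh_{s+1})$ lies in $[0,1]$, and the first term of (4.4) has integral at most $KLp$.

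We claim that
$$1-U'(x)\le K(1-p+1/A)\qquad\text{for }T-Lh_s\le t<T.\tag{4.5}$$
If $t\le t_0$, then $p\le1/A$ and (4.5) is trivial. Otherwise take $t'\in[t_0,t)$, arbitrarily close to $t_0$, and $j$ of class $s+1$ at level $t'$ with $x\in B_j^+(t')$. Then $x\in B_j^+(t)$. Classes do not decrease with the level, so by the choice of $s$ the class of $j$ at level $t$ is still $s+1$. Since $x\notin B_j(t)$,
$$\operatorname{dist}(x,B_j(t))=\|x-x_j\|-r_j(t)\le h_{s+1}-(t-t')/L.$$
Now (4.3) and $t-t_0\ge Lph_{s+1}-Lh_s$ give (4.5).

By (4.5), the second term of (4.4) has integral at most $K^2L(1-p+1/A)$. Adding the two contributions, we get
$$\operatorname{Lip}f\le\frac{K^2L(1+1/A)}{1-\varepsilon}=1+O(\varepsilon).$$

*Step 3: passage to a network.* If $B_i^+(t)$ meets $B_j^+(t)$ and $r_i\le r_j$, then
$$L(r_j-r_i)=y_i-y_j\le\|x_i-x_j\|\le(1+\varepsilon/2)(r_i+r_j).$$
So $r_j\le6r_i/\varepsilon$, and the classes of $i$ and $j$ differ by at most one. Expanding the product, $G_t-1$ is therefore a signed sum of at most $k^2$ terms $P$. Each is either $U_\Gamma$ or $U_\Gamma U_{\Gamma'}$, where $\Gamma$ has some class $s$ and $\Gamma'$ has class $s+1$.

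Let $W\ge1$ be the bound on the Fourier norm from Theorem 3.1 (iii). The function $P(h_sx)$ vanishes outside a ball of radius $2k(\rho+1)$. By the properties of the two norms stated in Section 2, it is within $O(\eta)$ in $\|.\|_{BL}$ of a function with Fourier norm at most $W^2$. For small $\eta$, Lemma 4.2 gives
$$P\in\mathcal N\big(V_0/h_s,\ O(\eta)/h_s\big),\qquad V_0=O(k\rho W^4/\eta).$$

If $\omega(t)>0$ and $t$ lies in a gap of length $\ell$, all radii are at least $\varepsilon\ell/L$. So $1/h_s=O(\varepsilon^{-3}/\ell)$ by (4.2). The factor $1/\ell$ cancels on integration over the gap. Summing over the fewer than $k$ gaps, we obtain
$$f\in\mathcal N\big(O(k^3\varepsilon^{-3}V_0),\ O(k^3\varepsilon^{-3}\eta)\big).$$

Take $\eta$ to be a small constant multiple of $\varepsilon^4k^{-7}$, so that the second parameter is at most $\varepsilon/(2k^4)$. As $\rho=24/\varepsilon^2$, we have $\log W=O(\varepsilon^{-9}\log(kd))$. Lemma 4.3 gives a network $g_1$ with $(kd)^{O(\varepsilon^{-9})}$ units and $\operatorname{Lip}(f-g_1)\le\varepsilon/k^4$. Lemma 4.4 gives a network $g_2$ with $k+1$ units, $\operatorname{Lip}g_2\le\varepsilon$, and $g_2(x_j)=y_j-g_1(x_j)$. The network $g=g_1+g_2$ has the required properties. □

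Theorem 4.1 also applies to a norm that is within a factor $D$ of an $L_1$-norm, with $(1+\varepsilon)D$ in place of $1+\varepsilon$. For classification it shows that one hidden layer suffices for a nearly optimal radius of robustness.

**Corollary 4.5.** *Let $k\ge2$ points of $\mathbb R^d$ have labels $\pm1$, let differently labeled points be at distance at least $2r>0$ in an $L_1$-norm, and let $0<\varepsilon\le1$. There is $g\in span_nR_d$, $n\le(kd)^{c/\varepsilon^9}$, whose sign equals the label of each point throughout the open ball of radius $r/(1+\varepsilon)$ around it.*

*Proof.* Apply Theorem 4.1 to the values $\pm r$. □

## 5. Rates of decrease of infima for target sets defined by interpolation and smoothness conditions.

Fix distinct points $x_1,\dots,x_k\in[0,1]^d$, $k\ge2$, and closed intervals $Y_j\subseteq\mathbb R$. For $b>0$, let $C(b)$ be the set of continuous functions $f$ on $[0,1]^d$ such that $f(x_j)\in Y_j$ for all $j$ and the first partial derivatives of $f$ on $(0,1)^d$ are continuous and bounded by $b$ in absolute value. These are the target sets of [11, Proposition 4.2] with conditions imposed at points.

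**Corollary 5.1.** *Let $f_0\in C(b)$, $0<\varepsilon\le1$, and $C=C((1+\varepsilon)b)$. There is an integer $M\le(kd)^{c/\varepsilon^9}$ such that:*

*(i) $e_C$ vanishes at some element of $span_MR_d$;*

*(ii) for $r=|f_0(0)|+bM$ and every positive integer $n$,*
$$\inf_{g\in span_nH_d}e_C(g)\le\inf_{g\in conv_nH_d(r)}e_C(g)\le\frac{bM}n.$$

*Proof.* The function $f_0$ is $b$-Lipschitz in the $l_1$-norm. Theorem 4.1 gives a network $g$, with $n_0$ units say, that agrees with $f_0$ at the $x_j$ and is $(1+\varepsilon/2)b$-Lipschitz. Put $M=80n_0^2d$.

(i) Mollify $g$, and restore its values at the $x_j$ by adding a combination of fixed Lagrange polynomials. As the mollifier shrinks, this correction tends to zero on the cube together with its gradient. So $g$ lies in the closure of $C$.

(ii) If $n\ge n_0+2$, apply Proposition 2.1 to $g$ with $K=2b$ and $m=\lfloor(n-1)/(n_0+1)\rfloor\ge n/(8n_0)$, noting that $|g(0)|\le|f_0(0)|+3bd$. For smaller $n$ use the constant $f_0(0)$, which is within $bd$ of $f_0$. □

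The same bounds hold in $L_p([0,1]^d)$, $1\le p<\infty$. If some $Y_j$ is bounded, the two problems in (ii) are Tychonov well-posed there in the generalized sense [11, Proposition 4.2], so the infima are attained.

We turn to lower bounds. For a real matrix $A$, let $\|A\|_\otimes$ be the least value of $\sum_i|\lambda_i|$ over the representations $A(a,a')=\sum_i\lambda_iu_i(a)v_i(a')$ with $|u_i|,|v_i|\le1$. Let $\sigma(x)$ be the sum of the coordinates of $x$, so that $\|\sigma\|_{H_d}\le d$. The next lemma uses the standard dyadic decomposition of the greater-than matrix.

**Lemma 5.2.** *Let $x(a,a')=p(a)+p'(a')\in[0,1]^d$, where $a$ and $a'$ each take at most $2^d$ values. Then the matrix $A(a,a')=f(x(a,a'))$ satisfies $\|A\|_\otimes\le(d+1)\|f\|_{H_d}$.*

*Proof.* It suffices to treat $f\in H_d$. After sorting the rows, $A(a,a')=\mathbf 1[i(a)<j(a')]$, where $i(a)$ and $j(a')$ are integers with $d+1$ binary digits. Split $A$ into $d+1$ matrices according to the first digit at which they differ. Each matrix indicates that the preceding digits agree, and that this digit is 0 in $i(a)$ and 1 in $j(a')$. Assign independent random signs to the strings of preceding digits. This writes the matrix as $\mathbb E\,u(a)v(a')$ with $u,v\in\{0,\pm1\}$. □

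The following theorem shows that the exponent in Theorem 4.1 must grow as a power of $1/\varepsilon$.

**Theorem 5.3.** *Let $0<\delta<1/2$. For every sufficiently small $\varepsilon>0$ there are arbitrarily large $k$ with the following property. For some $d\le\varepsilon^{-1}\log_2k$ there are at most $k$ data in $[0,1]^d$, 1-Lipschitz in the $l_1$-norm, such that every interpolant $f$ that is $(1+\varepsilon)$-Lipschitz on $[0,1]^d$ satisfies*
$$\|f\|_{H_d}\ge k^{\varepsilon^{-1/2+\delta}}.$$
*If moreover $f\in span_nR_d$, then $n\ge k^{\varepsilon^{-1/2+\delta}}$.*

We use a theorem of Sherstov [19]. The *approximate degree* of $h:\{0,1\}^m\to\{0,1\}$ is the least degree of a real polynomial that is within $1/3$ of $h$ at every point. The theorem states that for each $\delta'>0$ there are DNF formulas in $m$ variables with approximate degree $\Omega(m^{1-\delta'})$ whose terms have length bounded independently of $m$. Replacing negated variables by new variables makes a formula monotone and does not lower its approximate degree. Step 1 below follows the separation of approximate degree from certificate complexity by Bun and Thaler [5]. Step 3 uses the block-composition method of [18], [20].

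*Proof. Step 1: a Boolean function.* For large $m$, take a monotone DNF formula $h$ in $m$ variables with terms of length at most $w_0=w_0(\delta)$ and approximate degree $r_0\ge m^{1-\delta/2}$. By linear programming duality there are distributions $\nu_0,\nu_1$ on $\{0,1\}^m$ with equal moments of degree less than $r_0$ and with $\nu_1(h=1)-\nu_0(h=1)>2/3$. In particular, $\nu_e(h=e)>2/3$ for $e=0,1$.

Choose an odd $\ell=O(\log m)$ with $m\exp(-\ell/18)\le1/15$. Arrange $N=m^2\ell$ bits in $m$ groups, each made of $\ell$ blocks of $m$ bits. To compute $F$, evaluate $1-h$ on each block, take the majority in each group, and apply $h$ to the results. We take $m$ as large as possible subject to $N\le1/(400\varepsilon)$, so that $m=\varepsilon^{-1/2+o(1)}$.

At every input, the value of $F$ is forced by at most $w=w_0m\ell$ bits. If $F=1$, fix all bits of the groups in a satisfied term. If $F=0$, then in each group with majority 0 fix a satisfied term in every block with $h=1$. This suffices because $h$ is monotone.

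Define $\mu_e$ by drawing $u$ from $\nu_e$ and then drawing the blocks of the $i$th group independently from $\nu_{1-u_i}$. By Hoeffding's inequality, the vector of majorities equals $u$ with probability at least $14/15$. Hence $\mu_e(F=e)\ge3/5$.

A monomial of degree less than $r=r_0^2$ has degree at least $r_0$ in fewer than $r_0$ blocks. Its conditional expectation given $u$ thus depends on fewer than $r_0$ coordinates of $u$. So $\mu_0$ and $\mu_1$ have equal moments of degree less than $r$.

*Step 2: the data.* Let $D$ be large. Choose a map $\phi:\{0,1\}^D\to\{0,1\}^{64D}$ such that whenever $s\ne s'$, at least $8D$ coordinates are 1 in $\phi(s)$ and 0 in $\phi(s')$. A random map fails with probability at most $4^D\exp(-2D)<1$.

Put $d=128ND$. For $a,a'\in(\{0,1\}^D)^N$, let $x(a,a')\in\{0,1\}^d$ have $N$ segments, the $i$th being $(\phi(a_i),\phi(a_i'))$. Let $z_i(a,a')=a_i\cdot a_i'\bmod2$.

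Consider all sets $S\subseteq\{1,\dots,N\}$ with $|S|\le w$, and all choices of $(a_i,a_i')_{i\in S}$ for which $(z_i)_{i\in S}$ forces the value of $F$. Fill the segments in $S$ as above.

- If the forced value is 1, fill the other segments with zeros and call the point *positive*.
- If the forced value is 0, fill them with ones and call the point *negative*.

In addition, call $(1,\dots,1)$ positive and $0$ negative. Prescribe the value $\sigma(x)-8D$ at each positive point and $\sigma(x)$ at each negative point. For large $D$ there are at most $2^N4^{wD}+2\le k:=2^{3wD}$ points, and $d\le\varepsilon^{-1}\log_2k$.

Let $u$ be positive and $v$ negative. Partial assignments that force opposite values disagree at a common index. Hence at least $8D$ coordinates are 1 in $u$ and 0 in $v$. The same holds for the two additional points, because each $\phi(s)$ has at least $8D$ ones and $8D$ zeros. Therefore $|\sigma(v)-\sigma(u)+8D|\le\|u-v\|_1$, and the data are 1-Lipschitz.

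Let $f$ be a $(1+\varepsilon)$-Lipschitz interpolant, and put $\psi=(\sigma-f)/(8D)$. Then $\psi$ equals 1 at positive points and 0 at negative points. If $x\le x'$ coordinatewise, then
$$\psi(x')\ge\psi(x)-\frac{\varepsilon d}{8D}\ge\psi(x)-\frac1{25}.$$
In this order, $x(a,a')$ lies between two positive points if $F(z(a,a'))=1$, and between two negative points otherwise. So the matrix $A(a,a')=\psi(x(a,a'))$ is entrywise within $1/25$ of $F(z(a,a'))$.

*Step 3: the norm of $A$.* With $a,a'$ independent and uniform, define a linear functional on matrices by
$$\Lambda(B)=\mathbb E\big[2^N(\mu_1-\mu_0)(z(a,a'))\,B(a,a')\big].$$
As $D\to\infty$, the distribution of $z$ tends to the uniform one. Hence $\Lambda(A)\ge1/5-2/25-o(1)\ge1/10$ for large $D$.

By Step 1, $2^N(\mu_1-\mu_0)(z)$ is a combination of the characters $(-1)^{\sum_{i\in S}z_i}$ with $|S|\ge r$, with coefficients of modulus at most 2. When the $(a_i,a_i')$ with $i\notin S$ are fixed, such a character is a Hadamard matrix of order $2^{D|S|}$. Its mean product with $u(a)v(a')$, where $|u|,|v|\le1$, therefore has modulus at most $2^{-D|S|/2}$. With Lemma 5.2 this gives
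$$\frac1{10}\le2^{N+1-Dr/2}\|A\|_\otimes\le2^{N+1-Dr/2}\,\frac{(d+1)(d+\|f\|_{H_d})}{8D}.$$

Thus $\|f\|_{H_d}\ge2^{Dr/2-o(D)}$ as $D\to\infty$. If $f\in span_nR_d$, then $f(0)=0$ and Proposition 2.1 give $n\ge\|f\|_{H_d}/(20d)$. For large $D$, both quantities are at least $2^{Dr/3}=k^{r/(9w)}$. Finally, for small $\varepsilon$,
$$\frac r{9w}\ge\frac{m^{1-\delta}}{9w_0\ell}\ge\varepsilon^{-1/2+\delta}.\qquad\square$$

The last proposition shows that Corollary 5.1 fails for $\varepsilon=0$. It also fails when values are prescribed on boxes rather than at points, as [11] allows. We deduce this from Razborov's theorem [17] on the matrix $I(a,a')=\mathbf 1[a\cdot a'>0]$, $a,a'\in\{0,1\}^d$. For large $d$, every matrix entrywise within $1/5$ of $I$ has a square submatrix, of some order $m$, with trace norm at least $m2^{c\sqrt d}$. Its norm $\|.\|_\otimes$ is therefore at least $2^{c\sqrt d}$.

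**Proposition 5.4.** *Let $d$ be large, let $e_1,\dots,e_d$ be the standard basis, and let $\mathbf 1=(1,\dots,1)$. Let $C$ be defined by one of the following sets of conditions:*

*(i) the derivative bound $b=1$, and $f(0)=0$, $f(\mathbf 1/2)=d/2$, $f(\mathbf 1)=d-1/4$, $f(e_i)=3/4$ for all $i$;*

*(ii) any derivative bound $b\ge1$, $f=0$ on $[0,1/2]^d$, and $f=1/4$ on each face of the cube on which some coordinate equals 1.*

*Then $C$ is nonempty, and every $g$ with $e_C(g)<1/20$ satisfies $\|g\|_{H_d}\ge2^{c\sqrt d}$.*

*Proof.* The function $\psi(x)=\frac14\big(1-\prod_i(1-(2\,e_i\cdot x-1)_+^2)\big)$ has continuous partial derivatives with values in $[0,1]$. It belongs to $C$ in case (ii), and $\sigma-\psi$ belongs to $C$ in case (i).

In case (ii), every $f\in C$ takes the value $I(a,a')/4$ at $(a+a')/2$. In case (i) the same is true of $\sigma-f$, which is nondecreasing in each variable, vanishes at $0$ and $\mathbf 1/2$, and equals $1/4$ at the $e_i$ and at $\mathbf 1$. Apply Razborov's theorem and Lemma 5.2 to $4g$ in case (ii), and to $4(\sigma-g)$ in case (i). □

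For the target set in (i), raising the derivative bound from 1 to $1+\varepsilon$, with any fixed $\varepsilon>0$, thus lowers the variation needed for accuracy $1/20$ from $2^{c\sqrt d}$ to a polynomial in $d$.
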